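\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\newcommand{\Jac}{\operatorname{Jac}}
\newcommand{\bset}{\beta_{\mathrm{set}}}
\newcommand{\bmul}{\beta_{\mathrm{mult}}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\M}{M}

\title[Resolving Jaccard space by unlabelled distances]{The exact asymptotic constant for resolving Jaccard space by unlabelled distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

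\begin{document}

\begin{abstract}
Let $X$ have $n$ elements and give $2^X$ the Jaccard distance $\Jac$. Kjos-Hanssen showed that $(2+o(1))\,n/\log_2 n$ landmarks are necessary and sufficient to identify every subset of $X$ from its vector of distances to the landmarks. We prove that the order of the entries of this vector, and even their multiplicities, can be discarded at no cost in the leading term. For all sufficiently large $n$ there is a family $R\subseteq 2^X$ with
\[
|R|\le\frac{2n}{\log_2 n}\Big(1+O\Big(\frac{\log\log n}{\log n}\Big)\Big)
\]
such that every $a\subseteq X$ is determined by the \emph{set} of numbers $\{\Jac(a,r):r\in R\}$. In particular, the multiset dimension of Jaccard space is $(2+o(1))\,n/\log_2 n$, whereas that of the hypercube exceeds $n/4$. We also show that, for $n\ge3$, the ordinary metric dimension of Jaccard space differs from the coin-weighing number by at most one, which answers a question of Kjos-Hanssen.
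\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a set with $n$ elements. The \emph{Jaccard distance} on $2^X$ is given by
\[
\Jac(a,b)=\frac{|a\,\triangle\,b|}{|a\cup b|},\qquad \Jac(\emptyset,\emptyset)=0 .
\]
A subset $R$ of a finite metric space $(S,d)$, whose members are called \emph{landmarks}, is \emph{resolving} if the vector $(d(a,r))_{r\in R}$ determines the point $a\in S$. The least size of such a set is the \emph{metric dimension} $\beta(S,d)$ \cite{HM,Slater}. Lladser and Paradise \cite{LP} found that Jaccard space has metric dimension of order $n/\log n$, and Kjos-Hanssen found the constant. Below, $\M(n)$ is the coin-weighing number of Section~\ref{sec:coin}.

\begin{theorem}[Kjos-Hanssen \cite{KH}]\label{thm:KH}
For $n\ge2$,
\[
\frac{2\,(n-\log_2(n+1))}{\log_2\big(\frac{\pi e}{4}n+\frac{\pi e}{6}\big)}\ \le\ \beta(2^X,\Jac)\ \le\ \M(n)+1 .
\]
Consequently $\beta(2^X,\Jac)=(2+o(1))\,n/\log_2 n$ as $n\to\infty$.
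\end{theorem}

In this theorem each distance comes with a label, namely the landmark to which it was measured. The weighing designs of Lindstr\"om \cite{Lin} and of Cantor and Mills \cite{CM}, which give the upper bound, are decoded by forming linear combinations of the answers, so they depend on these labels. We show that Jaccard space can be resolved without them.

Let $\bmul(S,d)$ be the least size of a set $R$ for which the \emph{multiset} of distances $d(a,r)$, $r\in R$, determines $a$. For graphs this is the \emph{multiset dimension} studied by Simanjuntak, Siagian and Vetr\'ik \cite{SSV}. Define $\bset(S,d)$ in the same way from the \emph{set} $\{d(a,r):r\in R\}$. Either parameter is $\infty$ if no suitable $R$ exists, and $\beta\le\bmul\le\bset$.

\begin{theorem}\label{thm:main}
As $n=|X|\to\infty$, the three dimensions of $(2^X,\Jac)$ satisfy
\begin{equation}\label{eq:main}
\frac{2n}{\log_2 n+\log_2(\pi/8)+o(1)}\ \le\ \beta\ \le\ \bmul\ \le\ \bset\ \le\
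\frac{2n}{\log_2 n}\Big(1+O\Big(\frac{\log\log n}{\log n}\Big)\Big).
\end{equation}
In particular, each of them equals $(2+o(1))\,n/\log_2 n$.
\end{theorem}

The last inequality in \eqref{eq:main} is the main result of the paper. It has no analogue for the hypercube $Q_n$, that is, for $2^X$ with the Hamming distance. There are only $\binom{n+k}{k}$ multisets of $k$ Hamming distances, and this is less than $2^n$ when $k\le n/4$. Hence $\bmul(Q_n)>n/4$. With labels, on the other hand, the two spaces behave almost identically.

\begin{theorem}\label{thm:cube}
For every $n\ge3$,
\[
\beta(Q_n)-1\ \le\ \beta(2^X,\Jac)\ \le\ \beta(Q_{n-1})
\qquad\text{and}\qquad
|\beta(2^X,\Jac)-\M(n)|\le1 .
\]
\end{theorem}

Theorem~\ref{thm:cube} is elementary, and is modelled on the familiar comparison of $\beta(Q_n)$ with $\M(n)$ (see \cite{ST}). It answers the question in \cite{KH} of whether $\M(n)-\beta(2^X,\Jac)$ is bounded. It also transfers Cohen's recent lower bound for hypercubes \cite{Cohen} to Jaccard space; the constant $\pi/8$ in \eqref{eq:main} is his. We do not determine the second-order term of any of the three dimensions.

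The idea behind the upper bound is that a Jaccard distance is equivalent to the fraction $|a\cap r|/(|a|+|r|)$. If the landmarks have distinct sizes, the denominator can act as a label. The difficulty is that we see only the reduced fraction. Moreover, at the optimal number of landmarks a union bound over all $a$ is too expensive to rule out cancellation. We therefore build each weighing from a small query and a large random padding. A short sketch of $a$ then predicts each numerator to within much less than $\sqrt n$, and a count of Farey fractions (Lemma~\ref{lem:farey}) shows that such narrow ranges seldom share a value. Thus few labels are lost, and an error-correcting code makes up for them.

\section{Preliminaries}

Except in Theorem~\ref{thm:cube} and its applications to small cases, we assume that $n$ is sufficiently large. Implied constants are absolute. Put
\[
\lambda=\lceil\log_2 n\rceil,\qquad \Lambda=\lambda^{32},\qquad
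w=\frac{n}{\Lambda^{7}},\qquad E=\frac{\sqrt n}{\Lambda^{3}},\qquad \ell=\lceil\Lambda\sqrt n\,\rceil .
\]
A set $a\subseteq X$ is \emph{large} if $|a|>n/\lambda^{16}$, and \emph{small} otherwise. Thus $|a|^2/n>n/\Lambda$ for large $a$. For a function $z$ and a set $U$ we write $z(U)=\sum_{x\in U}z(x)$.

\subsection{Distances as fractions}

For $r\ne\emptyset$ we have
\begin{equation}\label{eq:tau}
\Jac(a,r)=\frac{1-2\tau(a,r)}{1-\tau(a,r)},\qquad\text{where}\quad
\tau(a,r)=\frac{|a\cap r|}{|a|+|r|}\in[0,\tfrac12].
\end{equation}
So $\Jac$ is a fixed, strictly decreasing function of $\tau$, and we may work with $\tau$ in its place. As noted in \cite{KH}, once $|a|$ is known, the distance to a given $r$ determines $|a\cap r|$.

\subsection{Detecting families that tolerate errors}\label{sec:coin}

A family of subsets of a set $Y$ is \emph{detecting} if every nonzero $z\colon Y\to\{0,\pm1\}$ has $z(Q)\neq0$ for some member $Q$. Equivalently, a subset of $Y$ is determined by the sizes of its intersections with the members. The least size of a detecting family is denoted by $\M(|Y|)$.

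\begin{theorem}[Lindstr\"om \cite{Lin}; see also \cite{CM}]\label{thm:lin}
Let $\nu(j)$ be the binary digit sum of $j$. For each $k\ge1$, a set with $\sum_{j\le k}\nu(j)=\frac12k\log_2k+O(k)$ elements has a detecting family of size $k$. Hence, as $y\to\infty$,
\[
\M(y)\le\frac{2y}{\log_2y}\Big(1+O\Big(\frac{\log\log y}{\log y}\Big)\Big).
\]
\end{theorem}

We add redundancy using the standard Cauchy-matrix form of an MDS code \cite[Ch.~11]{MS}.

\begin{lemma}\label{lem:code}
Let $1\le|Y|\le w$. There is a list of $\M(|Y|)+2\lambda\lceil|Y|/\lambda^3\rceil$ subsets of $Y$, with repetitions allowed, such that every nonzero $z\colon Y\to\{0,\pm1\}$ has $z(Q)\ne0$ for more than $|Y|/\lambda^3$ entries $Q$ of the list.
\end{lemma}

\begin{proof}
Let $A$ be the $\M(|Y|)\times|Y|$ incidence matrix of a smallest detecting family. Put $e=\lceil|Y|/\lambda^3\rceil$ and choose a prime $p\in(n/2,n]$. Since $\M(|Y|)+2e\le p$, there is a $2e\times\M(|Y|)$ Cauchy matrix $H$ over $\mathbb F_p$. All its square submatrices are nonsingular. Expand the least nonnegative residues of the entries of $HA$ in binary:
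\[
HA\equiv\sum_{d=0}^{\lambda-1}2^dA_d\pmod p,
\]
where the $A_d$ are $0/1$ matrices. The list cons of the rows of $A,A_0,\dots,A_{\lambda-1}$.

Suppose that $Az$ has $j$ nonzero entries, so that $j\ge1$. If $j>e$ we are done. Otherwise, these entries remain nonzero modulo $p$, because $|Y|<p$. Then $HAz$ has at most $j-1$ zero entries modulo $p$, and hence more than $e$ nonzero ones. In each of these positions, some $A_dz$ is nonzero.
\end{proof}

\subsection{Random samples and partitions}

\begin{lemma}\label{lem:sample}
Let $c$ be a real function on a finite set $V$, and let $U$ be a uniformly random $j$-element subset of $V$, where $j\ge1$.
\begin{enumerate}
\item If $0\le c\le h$ and $x>0$, then $\Pr[\,|c(U)-\mathbb E\,c(U)|\ge x\,]\le2\exp(-2x^2/(jh^2))$.
\item If $c$ is not constant and $\frac14\le j/|V|\le\frac34$, then $\Pr[c(U)\ne x]\ge\frac3{16}$ for every real $x$.
\end{enumerate}
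\end{lemma}

\begin{proof}
Part (1) is Hoeffding's inequality for sampling without replacement \cite{Hoef}. For (2), fix two points at which $c$ differs. With probability at least $3/8$, exactly one of them lies in $U$. Exchanging the two points pairs up these outcomes, and in each pair at most one outcome has $c(U)=x$.
\end{proof}

An \emph{$h$-partition} is a partition of $X$ into \emph{big cells} of size $h$ and between $3h$ and $4h$ singleton cells. The next lemma is the usual unique-neighbour property of a random sparse parity-check matrix, in the manner of Gallager \cite{Gal}.

\begin{lemma}\label{lem:part}
There are $\lambda^8$-partitions $\cP_1,\dots,\cP_{2\lambda}$ with the following property. Every nonempty $U\subseteq X$ with $|U|\le n/(32\lambda^8)$ meets some cell of some $\cP_d$ in exactly one point.
\end{lemma}

\begin{proof}
Fix the singleton cells, and choose the big cells of the $2\lambda$ partitions uniformly and independently. We may assume that $U$ avoids the singleton cells. Put $u=|U|$, and in one partition reveal the positions of the points of $U$ in turn. Each point falls into an already occupied cell with conditional probability at most $u\lambda^8/(n/2)\le1/16$. If no cell ends with exactly one point, this must happen at least $u/2$ times. That has probability at most $2^u16^{-u/2}=2^{-u}$. The total failure probability is thus at most $\sum_{u\ge1}n^u2^{-2\lambda u}<1$.
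\end{proof}

\subsection{Coincidences between fractions}

Fix a set $I\subseteq[n/3,2n]$ of consecutive integers, and real numbers $\alpha\in[0,1]$ and $y_0\ge n/\Lambda$.

\begin{definition}\label{def:regular}
A function $y\colon I\to\mathbb R$ is \emph{regular} if
\[
|y(N)-y_0|\le\frac{n}{\Lambda^2}\quad\text{for all }N,
\qquad
|y(N_1)-y(N_2)|\le E\quad\text{whenever }|N_1-N_2|\le\ell .
\]
Given any functions $y,y'\colon I\to\mathbb R$, a pair $(N,N')\in I^2$ is \emph{ambiguous} if $N\ne N'$ and there are integers $t,t'$ with
\[
\frac tN=\frac{t'}{N'}\in[0,1],\qquad
|\alpha N-t-y(N)|\le E,\qquad |\alpha N'-t'-y'(N')|\le E .
\]
\end{definition}

\begin{lemma}\label{lem:farey}
If $y$ and $y'$ are regular, there are $O(n/\Lambda)$ ambiguous pairs.
\end{lemma}

\begin{proof}
Chaining the second regularity condition gives
\begin{equation}\label{eq:chain}
|y(N_1)-y(N_2)|\le E\big(1+|N_1-N_2|/\ell\big)\qquad(N_1,N_2\in I),
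\end{equation}
and likewise for $y'$. For each ambiguous pair fix witnesses $t,t'$, and put $x=t/N$ and $\xi=\alpha-x$. Then
\begin{equation}\label{eq:xi}
|\xi N-y(N)|\le E,\qquad|\xi N'-y'(N')|\le E .
\end{equation}
Both $\xi N$ and $\xi N'$ are therefore within $2n/\Lambda^2$ of $y_0$, so
\begin{equation}\label{eq:rough}
\xi N\ge\frac n{2\Lambda},\qquad \xi\ge\frac1{4\Lambda},\qquad\Big|\frac{N'}N-1\Big|\le\frac8\Lambda .
\end{equation}
Let $g=\gcd(N,N')$. We count the possible values of $x$ when $g$ is small, and the possible values of $N'/N$ when $g$ is large.

\smallskip
\emph{Case 1: $g\le\sqrt n/\Lambda$.} The reduced denominator $q$ of $x$ divides $g$. Fix $x$. If $N_1$ and $N_2$ both satisfy the first inequality of \eqref{eq:xi}, then \eqref{eq:chain} gives
\[
\xi|N_1-N_2|\le3E+(E/\ell)|N_1-N_2| .
\]
Since $E/\ell\le\Lambda^{-4}\le\xi/2$, we get $|N_1-N_2|\le L:=24\Lambda E$. As $q$ divides $N$, there are at most $1+L/q$ choices for $N$. The same holds for $N'$. The number of pairs in this case is at most
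\[
\sum_{q\le\sqrt n/\Lambda}(q+1)(1+L/q)^2=O\big(n/\Lambda^2+L^2\lambda\big)=O(n/\Lambda^2).
\]

\smallskip
\emph{Case 2: $g>\sqrt n/\Lambda$.} Write $\rho=N'/N=u/v$ in lowest terms. Then $v=N/g\le2\ell$. Also $u\neq v$, so \eqref{eq:rough} gives $v\ge\Lambda/8$. Split $I$ into $O(n/\ell)$ pieces of diameter at most $\ell$. We claim that, as $N$ varies in one piece, $\rho$ stays in an interval of length
\[
\omega=44\Lambda E/n .
\]

To see this, take ambiguous pairs $(N_i,N_i')$, $i=1,2$, with $|N_1-N_2|\le\ell$. Put $P_i=\xi_iN_i$ and $P_i'=\xi_iN_i'$, so that $\rho_i=P_i'/P_i\le2$. Let $\delta=|\rho_1-\rho_2|$. Then $|N_1'-N_2'|\le2\ell+2n\delta$. By \eqref{eq:xi}, regularity and \eqref{eq:chain},
\[
|P_1-P_2|\le3E,\qquad|P_1'-P_2'|\le5E+2En\delta/\ell .
\]
Hence
\[
\delta\le\frac{|P_1'-P_2'|+\rho_2|P_1-P_2|}{P_1}
\le\frac{22\Lambda E}{n}+\frac{4\Lambda E}{\ell}\,\delta
\le\frac\omega2+\frac\delta2,
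\]
which proves the claim.

Distinct fractions with denominators in $[V,2V)$ are at least $1/(4V^2)$ apart. So at most $1+4V^2\omega$ such values of $\rho$ occur in a given piece. Since $v$ divides $N$, each of them accounts for at most $1+\ell/V=O(\ell/V)$ pairs. Summing over the pieces and over the powers of two $V\in[\Lambda/16,2\ell]$ gives
\[
O\Big(\frac n\ell\sum_V(1+V^2\omega)\frac\ell V\Big)
=O\Big(\frac n\Lambda+n\ell\omega\Big)=O\Big(\frac n\Lambda\Big).\qedhere
\]
\end{proof}

\section{The lower bound}

We first compare Jaccard space with the hypercube.

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
Let $R$ resolve $(2^X,\Jac)$. The numbers $|a|$ and $|a\cap r|$, $r\in R$, determine all the distances $\Jac(a,r)$, and so they determine $a$. Thus $R\cup\{X\}$ is detecting. Since $|a\triangle r|=|a|+|r|-2|a\cap r|$, it also resolves $Q_n$. So $\M(n)$ and $\beta(Q_n)$ are both at most $\beta(2^X,\Jac)+1$. With Theorem~\ref{thm:KH} this gives $|\beta(2^X,\Jac)-\M(n)|\le1$.

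For the remaining inequality, fix $x\in X$ and put $Y=X\setminus\{x\}$. Let $r_1,\dots,r_k$ be a smallest resolving set for the Hamming distance on $2^Y$. Then $k\ge2$, because $n\ge3$. After a translation of the cube we may assume that $r_1=Y$. We claim that
\[
Y,\quad r_2\cup\{x\},\quad\dots,\quad r_k\cup\{x\}
\]
resolve $(2^X,\Jac)$.

Given $a$, put $t=|a\cap Y|$ and $\varepsilon=|a\cap\{x\}|$. Then $1-\Jac(a,Y)=t/(n-1+\varepsilon)$. Since $n-1$ and $n$ are coprime and $t<n$, this number determines both $t$ and $\varepsilon$ unless it is zero. In the nonzero case we know $|a|$, hence every $|a\cap r_i|$ by \eqref{eq:tau}, hence $a\cap Y$, and hence $a$. In the zero case $a$ is $\emptyset$ or $\{x\}$, and the landmark $r_2\cup\{x\}$ separates these two.
\end{proof}

\begin{remark}
The landmark $X\setminus\{x\}$ is one of the three that Lladser and Paradise \cite{LP} use to recover $|a|$.
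\end{remark}

\begin{theorem}\label{thm:lower}
As $n\to\infty$, we have $\beta(2^X,\Jac)\ge 2n/(\log_2n+\log_2(\pi/8)+o(1))$.
\end{theorem}

\begin{proof}
Cohen \cite[Thm.~4.6]{Cohen} proves that $\beta(Q_n)\ge 2n/(\log_2n+\log_2(\pi/8)+o(1))$. By Theorem~\ref{thm:cube} we lose at most one landmark. This changes the denominator by $O(\log^2n/n)$.
\end{proof}

\section{The upper bound}

\begin{theorem}\label{thm:upper}
For all sufficiently large $n$,
\[
\bset(2^X,\Jac)\le\frac{2n}{\log_2 n}\Big(1+O\Big(\frac{\log\log n}{\log n}\Big)\Big).
\]
\end{theorem}

We construct a random list $R$ of nonempty landmarks. Entries of the list are regarded as different even if they happen to be equal as sets. Removing repetitions at the end does not change any set of distances.

\subsection{The landmarks}

A \emph{template} is a triple $(\cP,Y,Q)$. Here $\cP$ is an $h$-partition with $h\in\{\lambda^8,\lambda^{14}\}$, the set $Y$ is a union of big cells with $|Y|\le w$, and the \emph{query} $Q$ is a subset of $Y$. For each template, independently, put the big cells outside $Y$ in a uniformly random order, and put the singleton cells in an independent uniformly random order.

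For an integer $s\in[n/3,2n/3]$, let $C(s)$ be the union of the first $\lfloor(s-|Q|)/h\rfloor-1$ of these big cells. The \emph{landmark of size $s$} made from the template consists of $Q$, $C(s)$, and as many of the first singleton cells as are needed to reach size $s$. The number of singletons used lies in $[h,2h)$.

Fix $\cP_1,\dots,\cP_{2\lambda}$ as in Lemma~\ref{lem:part}, and fix any $\lambda^{14}$-partition $\cP_0$. Group the big cells of $\cP_0$ into \emph{blocks} $Y$ with $w/3\le|Y|\le w$. The list $R$ has four parts.

\begin{itemize}
\item[$\cA$:] For each $0\le d\le2\lambda$, take $k_{\cA}=\lceil n/\lambda^4\rceil$ copies of the template $(\cP_d,\emptyset,\emptyset)$. Assign sizes to all these templates by a uniformly random injection into $I_{\cA}=[n/3,4n/9]\cap\mathbb Z$.
\item[$\cB$:] For each block $Y$ and each entry $Q$ of its list from Lemma~\ref{lem:code}, take the template $(\cP_0,Y,Q)$. Assign sizes by a uniformly random injection into $I_{\cB}=[5n/9,2n/3]\cap\mathbb Z$.
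\item[$\cC$:] Take $k_{\cC}=\lceil n/\lambda^{14}\rceil$ landmarks. For each, choose a uniformly random integer $s\in[n/3,2n/3]$ and then a uniformly random $s$-element subset of $X$.
\item[$\cD$:] For $1\le j\le J=\lfloor n^{1/10}\rfloor$, take any fixed set $r_j$ of size $n-j^2$.
\end{itemize}
The two injections, the orders, and the members of $\cC$ are mutually independent. Part $\cC$ will separate the small sets. For a large set, $\cD$ will determine its size, $\cA$ its number of points in each cell, and $\cB$ the set itself.

Every block has $\log_2|Y|=\log_2n-O(\log\log n)$. By Theorem~\ref{thm:lin},
\begin{equation}\label{eq:size}
|R|=\sum_Y\M(|Y|)+O(n/\lambda^2)\le\frac{2n}{\log_2 n}\Big(1+O\Big(\frac{\log\log n}{\log n}\Big)\Big).
\end{equation}

We record one estimate for later use. Given $a\subseteq X$ and a template, let $\alpha=|a|/n$, and let $\alpha'$ be the density of $a$ in the union of the big cells outside $Y$. This union omits at most $2w$ points, so
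\begin{equation}\label{eq:density}
|\alpha-\alpha'|\le2w/n,\qquad
\mathbb E\,|a\cap C(s)|=\alpha'|C(s)|=\alpha s+O(w).
\end{equation}

\subsection{Properties of the random landmarks}

Each of the next four lemmas states a property that holds with probability $1-o(1)$. Call $r$ an \emph{outlier for $a$} if
\[
\big|\,|a\cap r|-|a||r|/n\,\big|>n/\Lambda^2 .
\]
A member of $\cD$ is never an outlier.

\begin{lemma}\label{lem:outlier}
With probability $1-o(1)$, every $a\subseteq X$ has fewer than $n^{1/20}$ outliers in $R$.
\end{lemma}

\begin{proof}
Condition on all the sizes, so that the landmarks become independent, and fix $a$. For a landmark made from a template, $|a\cap r|=|a\cap C(s)|+O(w)$. By \eqref{eq:density} and Lemma~\ref{lem:sample}(1), it is an outlier with probability at most
\[
2\exp\big(-n/(2\Lambda^4h)\big)\le\exp(-n/\Lambda^5).
\]
The same bound holds in $\cC$, with $h=1$. The failure probability is at most $2^n2^{|R|}\exp(-n^{21/20}/\Lambda^5)=o(1)$.
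\end{proof}

\begin{lemma}\label{lem:cells}
With probability $1-o(1)$ the following holds. If $|a|=|b|$, and $a$ and $b$ have different numbers of points in some cell of one of $\cP_0,\dots,\cP_{2\lambda}$, then $|a\cap r|\ne|b\cap r|$ for at least $k_{\cA}/8$ landmarks $r\in\cA$.
\end{lemma}

\begin{proof}
Fix $d$, and let $c\neq0$ be the vector of sums of $1_a-1_b$ over the cells of $\cP_d$. Its entries add up to zero. Suppose that $c$ were constant on the big cells and also constant on the singletons. There are more big cells than singletons, so the first constant would be an integer of absolute value less than one. Both constants would then vanish. Thus $c$ is nonconstant on one of the two classes of cells.

Condition on the sizes. A landmark of $\cA$ made from $\cP_d$ takes independent uniform samples from the two classes, each in a proportion between $1/4$ and $3/4$. By Lemma~\ref{lem:sample}(2), the sum of $c$ over its cells is nonzero with probability at least $3/16$. There are $k_{\cA}$ such landmarks, and they are independent. So fewer than $k_{\cA}/8$ of the sums are nonzero with probability at most $\exp(-k_{\cA}/128)$. There are only $2^{O(n/\lambda^7)}$ choices of $d$ and $c$, and a union bound finishes the proof.
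\end{proof}

The next lemma is the central one. Put $e_{\cA}=\lceil n/\lambda^5\rceil$ and $e_{\cB}=\lceil n/\lambda^{12}\rceil$.

\begin{lemma}\label{lem:match}
With probability $1-o(1)$ the following holds for $\cF\in\{\cA,\cB\}$ and all large sets $a,b$ of the same size, including $a=b$. There do not exist $e_{\cF}$ pairwise disjoint ordered pairs $(r,r')$ of distinct members of $\cF$ such that $\tau(a,r)=\tau(b,r')$.
\end{lemma}

\begin{proof}
\emph{Step 1: sketches.} For each $a\subseteq X$ we fix a set $a^*\subseteq a$ such that
\begin{equation}\label{eq:star}
|a^*|\le2n/\lambda^{14},\qquad
\big|\,\lambda^{14}|a^*\cap Q|-|a\cap Q|\,\big|\le E/2\quad\text{for every query }Q .
\end{equation}
It exists by Maurey's sampling argument (see \cite{Pisier}). Keep each point of $a$ independently with probability $\lambda^{-14}$. The first condition holds with probability at least $1/2$, by Markov's inequality. By Hoeffding's inequality, the error for a given query exceeds $\lambda^{15}\sqrt w=E/\lambda$ with probability at most $2\exp(-2\lambda^2)$, and there are at most $n$ queries. Since the queries are fixed, $a^*$ does not depend on the random choices that define $R$.

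The \emph{sketch} of $a$ consists of $a^*$ and the number of points of $a$ in each cell of each partition used by $\cF$. It determines $|a|$. Each cell count, and each point of $a^*$, takes $O(\lambda)$ bits to specify. So the number of sketches is
\begin{equation}\label{eq:sketches}
2^{O(n/\lambda^6)}\quad\text{if }\cF=\cA,\qquad 2^{O(n/\lambda^{13})}\quad\text{if }\cF=\cB .
\end{equation}
In both cases this is $2^{o(e_{\cF})}$.

\smallskip
\emph{Step 2: regularity.} Fix the sketches of two large sets $a,b$ of size $m$. In Definition~\ref{def:regular} take
\[
I=m+I_{\cF},\qquad\alpha=m/n,\qquad y_0=\alpha m .
\]
For the template of a member $r$ of $\cF$, define
\[
y_{a,r}(N)=\alpha N-|a\cap C(N-m)|-\lambda^{14}|a^*\cap Q|\qquad(N\in I).
\]
This function depends on the sketch of $a$ and on the order of the big cells. It does not depend on the size assigned to $r$. By \eqref{eq:star}, at $N=m+|r|$ we have
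\begin{equation}\label{eq:predict}
\big|\,\alpha N-|a\cap r|-y_{a,r}(N)\,\big|\le E/2+2h\le E .
\end{equation}

We claim that $y_{a,r}$ is regular with probability at least $1-n^{-2}$. By Lemma~\ref{lem:sample}(1), outside an event of probability $2n^2\exp(-2\lambda^2)\le n^{-2}$, every run of $i$ consecutive big cells in the order contains $\alpha'hi$ points of $a$, up to an error of at most $\lambda h\sqrt i$. In that case \eqref{eq:density} and \eqref{eq:star} give
\[
|y_{a,r}(N)-y_0|=O(w+\lambda h\sqrt n)\le n/\Lambda^2 .
\]
If $|N_1-N_2|\le\ell$, then $C(N_1-m)$ and $C(N_2-m)$ differ by a run of $i\le\ell$ cells, where $hi$ is within $h$ of $|N_1-N_2|$. Therefore
\[
|y_{a,r}(N_1)-y_{a,r}(N_2)|\le 2w\ell/n+h+\lambda h\sqrt\ell\le E .
\]
This proves the claim.

\smallskip
\emph{Step 3: counting.} For distinct $r,r'\in\cF$, let $T(r,r')$ be the number of ambiguous pairs for the functions $y_{a,r}$ and $y_{b,r'}$. Always $T(r,r')\le n^2$. So Step 2 and Lemma~\ref{lem:farey} give $\mathbb E\,T(r,r')=O(n/\Lambda)$.

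Say that $(r,r')$ \emph{clashes} if $(m+|r|,m+|r'|)$ is one of these ambiguous pairs. The sizes in $\cF$ are distinct. Hence, by \eqref{eq:predict}, the pair clashes whenever $\tau(a,r)=\tau(b,r')$ for some sets $a,b$ with the given sketches.

Write $e=e_{\cF}$ and fix $e$ pairwise disjoint ordered pairs. Any specified assignment of sizes to their $2e$ members has probability at most $(|I_{\cF}|-|\cF|)^{-2e}\le(10/n)^{2e}$. The $e$ variables $T(r,r')$ are independent of one another and of the sizes. So all $e$ pairs clash with probability at most
\[
(10/n)^{2e}\prod\mathbb E\,T(r,r')\le\Big(\frac{K}{n\Lambda}\Big)^{e}
\]
for an absolute constant $K$. There are at most $n^{2e}/e!\le(3n^2/e)^e$ ways to choose the pairs. Thus $e$ disjoint clashes occur with probability at most
\[
\Big(\frac{3Kn}{e\Lambda}\Big)^e\le\Big(\frac{3K}{\lambda^{20}}\Big)^e\le2^{-e}.
\]
By \eqref{eq:sketches}, the sum of this bound over all pairs of sketches is $o(1)$.
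\end{proof}

Write $W(a)=\{\tau(a,r):r\in R\}$ for the set of values observed at $a$.

\begin{lemma}\label{lem:small}
With probability $1-o(1)$, we have $W(a)\ne W(b)$ for all distinct small sets $a,b$.
\end{lemma}

\begin{proof}
Let $r$ be a random landmark distributed as in $\cC$. We first show that
\begin{equation}\label{eq:hit}
\Pr[\tau(a,r)\in F]=o(1),
\end{equation}
uniformly over small sets $a$ and fixed sets $F$ of at most $2|R|=O(n/\lambda)$ nonzero rationals. We may assume $m=|a|\ge1$. Put $t=|a\cap r|$ and $N=m+|r|$.

If $t/N\in F$ and $\gcd(t,N)\le\sqrt\lambda$, then $N$ is one of at most $|F|\sqrt\lambda$ prescribed integers. This has probability $O(\lambda^{-1/2})$.

If $t/N\in F$ and the gcd is larger, then some $g$ with $\sqrt\lambda<g\le m$ divides both $t$ and $N$. For a fixed such $g$ we have $\Pr[g\mid N]=O(1/g)$. Given $N$, the variable $t$ is hypergeometric with variance at least $m/5$. Its law is log-concave, so it is unimodal and its largest atom is $O(m^{-1/2})$. For a unimodal law, a residue class modulo $g$ has mass at most $1/g$ plus twice the largest atom. Hence $g$ divides $t$ with conditional probability $O(g^{-1/2})$. Summing $O(g^{-3/2})$ over $g>\sqrt\lambda$ proves \eqref{eq:hit}.

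Now fix distinct small sets $a,b$. Given $|r|=s$, the difference $\tau(a,r)-\tau(b,r)$ is the sum over $r$ of the nonconstant function $1_a/(|a|+s)-1_b/(|b|+s)$. By Lemma~\ref{lem:sample}(2), it is nonzero with probability at least $3/16$.

Reveal $\cA$, $\cB$ and $\cD$, and then the members of $\cC$ one at a time. Call $r\in\cC$ \emph{stale} if $\tau(a,r)$ or $\tau(b,r)$ is a nonzero number that an earlier landmark produced at $a$ or at $b$. Call it \emph{fresh} if it is not stale and $\tau(a,r)\ne\tau(b,r)$. Given the past, $r$ is stale with probability at most $1/100$, by \eqref{eq:hit}, and so it is fresh with probability at least $1/6$. By comparison with binomial variables, outside an event of probability $\exp(-\Omega(k_{\cC}))$ there are at least $k_{\cC}/8$ fresh landmarks and at most $k_{\cC}/50$ stale ones.

Each fresh landmark produces a new nonzero value at exactly one of $a$ and $b$. Only a stale landmark can repeat such a value, and it repeats at most two. Since $1/8>2/50$, some value is never repeated, and so $W(a)\ne W(b)$. Finally, there are only $2^{O(n/\lambda^{15})}=2^{o(k_{\cC})}$ pairs of small sets.
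\end{proof}

\subsection{Recovering a large set}

From now on, fix a list $R$ with the properties in Lemmas~\ref{lem:outlier}--\ref{lem:small}. We first check that landmarks of very different sizes give different values.

\begin{lemma}\label{lem:bands}
Let $a$ be large and $|a|\ge|b|$. Suppose that $r\in R$ is not an outlier for $a$, that $r'\in R$ is not an outlier for $b$, and that $|r|\ge|r'|+n/10$. Then $\tau(a,r)>\tau(b,r')$.
\end{lemma}

\begin{proof}
Put $f(m,s)=ms/(n(m+s))$. All landmarks have size at least $n/3$. So $\tau(a,r)$ and $\tau(b,r')$ are within $3/\Lambda^2$ of $f(|a|,|r|)$ and $f(|b|,|r'|)$, respectively. The function $f$ increases with $m$. For $m=|a|$ and $0<s\le n$,
\[
\frac{\partial f}{\partial s}=\frac{m^2}{n(m+s)^2}\ge\frac1{4\Lambda n}.
\]
Therefore $\tau(a,r)-\tau(b,r')\ge1/(40\Lambda)-6/\Lambda^2>0$.
\end{proof}

\begin{lemma}\label{lem:card}
If $a$ is large, $|a|\ge|b|$ and $W(a)=W(b)$, then $|a|=|b|$.
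\end{lemma}

\begin{proof}
Put $m=|a|$ and $m'=|b|$. For $r_j\in\cD$ we have
\begin{equation}\label{eq:top}
\tau(a,r_j)=\frac m{m+n}+O(n^{-4/5}),\qquad \tau(b,r_j)=\frac{m'}{m'+n}+O(n^{-4/5}).
\end{equation}
Let $q_j$ be the reduced denominator of $\tau(a,r_j)$. It divides $m+n-j^2$. Also $q_j\ge2$, since $0<\tau(a,r_j)\le1/2$. Call $j$ \emph{good} if $q_j>n^{1/4}$.

Distinct fractions with denominators at most $n^{1/4}$ are at least $n^{-1/2}$ apart. So by \eqref{eq:top}, all indices that are not good give one and the same fraction, with denominator $q$, say. If none of $j,j+1,j+2$ were good, then $q$ would divide the coprime numbers $2j+1$ and $2j+3$. Hence at least $\lfloor J/3\rfloor$ indices are good. They give distinct values, since equal values at $i\ne j$ would force $q_j\le|j^2-i^2|\le n^{1/5}$.

Each of these values lies in $W(b)$, and fewer than $n^{1/20}$ of them come from outliers for $b$. By Lemma~\ref{lem:bands}, the others come from $\cD$. Thus for at least $J/4$ good indices $j$ there is an $i$ with $\tau(a,r_j)=\tau(b,r_i)$. By \eqref{eq:top} this implies $m-m'=O(n^{1/5})$. For each such $j$, the number $q_j$ divides
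\[
(m+n-j^2)-(m'+n-i^2)=O(n^{1/5}),
\]
which must therefore be zero. So $m-m'=(j-i)(j+i)$ for at least $J/4$ values of $j$. A positive integer that is at most $n$ has only $n^{o(1)}$ divisors. It follows that $m=m'$.
\end{proof}

\begin{lemma}\label{lem:labels}
Let $a,b$ be large sets of the same size with $W(a)=W(b)$, and let $\cF\in\{\cA,\cB\}$. Then $|a\cap r|\ne|b\cap r|$ for fewer than $6e_{\cF}$ landmarks $r\in\cF$.
\end{lemma}

\begin{proof}
Write $e=e_{\cF}$, and suppose that there are $D$ such landmarks. Group them according to the value of $\tau(a,r)$. A group of size $c$ contains at least $(c-1)/2$ disjoint pairs. So Lemma~\ref{lem:match}, applied to $a$ and $a$, shows that there are at least $D-2e$ groups. Keep one landmark $r$ from each group, and choose $r'\in R$ with $\tau(b,r')=\tau(a,r)$. The map $r\mapsto r'$ is injective. It has no fixed point, because $|a|=|b|$ and $|a\cap r|\ne|b\cap r|$.

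Discard the pairs in which $r$ is an outlier for $a$, or $r'$ is an outlier for $b$, or $r'\in\cC\cup\cD$. This removes at most $2n^{1/20}+k_{\cC}+J\le e$ pairs. The intervals $I_{\cA}$ and $I_{\cB}$ are at least $n/9$ apart. So Lemma~\ref{lem:bands}, with $a$ and $b$ exchanged if necessary, gives $r'\in\cF$ in every remaining pair.

At least $D-3e$ pairs remain, and each shares a landmark with at most two others. Hence at least $(D-3e)/3$ of them are pairwise disjoint. By Lemma~\ref{lem:match}, this number is less than $e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By \eqref{eq:tau} and \eqref{eq:size}, it is enough to show that $a\mapsto W(a)$ is injective. Suppose that $W(a)=W(b)$, where $a\ne b$ and $|a|\ge|b|$. By Lemma~\ref{lem:small} the set $a$ is large, and by Lemma~\ref{lem:card} we have $|a|=|b|$. Put $z=1_a-1_b$.

Since $6e_{\cA}<k_{\cA}/8$, Lemmas~\ref{lem:labels} and~\ref{lem:cells} show that $z$ sums to zero on every cell of each of $\cP_0,\dots,\cP_{2\lambda}$. By Lemma~\ref{lem:part}, the support of $z$ then has more than $n/(32\lambda^8)$ points. It avoids the singleton cells of $\cP_0$. So the blocks on which $z$ is not identically zero have total size greater than $n/(32\lambda^8)$.

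A landmark $r\in\cB$ is the disjoint union of its query $Q$ and some cells of $\cP_0$. Hence $z(r)=z(Q)$. Applying Lemma~\ref{lem:code} to each of the blocks just found gives more than $n/(32\lambda^{11})$ landmarks $r\in\cB$ with $z(r)\ne0$. This number exceeds $6e_{\cB}$, contradicting Lemma~\ref{lem:labels}.
\end{proof}

\begin{remark}
Only the values of $\tau$ enter the proof. So Theorem~\ref{thm:upper} also holds when $\Jac$ is replaced by any injective function of it, such as the Dice coefficient $2\tau$.
\end{remark}

\section{Proof of Theorem~\ref{thm:main} and small cases}

The first inequality in \eqref{eq:main} is Theorem~\ref{thm:lower}, and the last is Theorem~\ref{thm:upper}. The other two hold because the vector of distances determines their multiset, which in turn determines their set. \qed

\medskip
Theorem~\ref{thm:upper} says nothing about small $n$, but Theorem~\ref{thm:cube} does. Its two hypercube bounds agree whenever $\beta(Q_n)>\beta(Q_{n-1})$. This happens for infinitely many $n$, since $\beta(Q_n)$ is unbounded. With the known hypercube values \cite{Cohen,OEIS} we obtain Table~\ref{tab:small}, which supplements the values for $n\le5$ computed in \cite{KH}.

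\begin{table}[h]
\centering
\begin{tabular}{c|cccccc}
\toprule
$n$ & 6 & 7 & 9 & 11 & 14 & 16\\
\midrule
$\beta(Q_{n-1})$ & 4 & 5 & 6 & 7 & 8 & 9\\
$\beta(Q_n)$ & 5 & 6 & 7 & 8 & 9 & 10\\
$\beta(2^X,\Jac)$ & 4 & 5 & 6 & 7 & 8 & 9\\
\bottomrule
\end{tabular}
\medskip
\caption{Exact values of the ordinary metric dimension given by Theorem~\ref{thm:cube}.}
\label{tab:small}
\end{table}

\section{Concluding remarks}

\begin{question}
For Jaccard space, Theorem~\ref{thm:main} gives $\bset-\beta=O(n\log\log n/\log^2n)$. What is the true order of this difference? Two questions from \cite{KH} are also left unsettled here: the second-order term of $\beta$ itself, and whether $\beta\le\M(n)$ for every $n$.
\end{question}

\begin{question}
The landmarks in Theorem~\ref{thm:upper} are random, and the proof needs $n$ to be extremely large. Is there an explicit family of $(2+o(1))\,n/\log_2n$ landmarks for which $a$ can be recovered from its set of distances in polynomial time?
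\end{question}

\begin{thebibliography}{99}

\bibitem{CM} D.~G. Cantor and W.~H. Mills, \emph{Determination of a subset from certain combinatorial properties}, Canad. J. Math. \textbf{18} (1966), 42--48.

\bibitem{Cohen} S.~Cohen, \emph{Entropy bounds and exact values for the metric dimension of hypercubes}, arXiv:2612.39091, 2026.

\bibitem{Gal} R.~G. Gallager, \emph{Low-Density Parity-Check Codes}, MIT Press, 1963.

\bibitem{HM} F.~Harary and R.~A. Melter, \emph{On the metric dimension of a graph}, Ars Combin. \textbf{2} (1976), 191--195.

\bibitem{Hoef} W.~Hoeffding, \emph{Probability inequalities for sums of bounded random variables}, J. Amer. Statist. Assoc. \textbf{58} (1963), 13--30.

\bibitem{KH} B.~Kjos-Hanssen, \emph{The exact asymptotic constant in the metric dimension of Jaccard space}, arXiv:2609.09146, 2026.

\bibitem{Lin} B.~Lindstr\"om, \emph{On a combinatorial problem in number theory}, Canad. Math. Bull. \textbf{8} (1965), 477--490.

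\bibitem{LP} M.~E. Lladser and A.~J. Paradise, \emph{Metric dimension and resolvability of Jaccard spaces}, preprint, 2024.

\bibitem{MS} F.~J. MacWilliams and N.~J.~A. Sloane, \emph{The Theory of Error-Correcting Codes}, North-Holland, 1977.

\bibitem{OEIS} OEIS Foundation, \emph{The On-Line Encyclopedia of Integer Sequences}, entry A303735.

\bibitem{Pisier} G.~Pisier, \emph{Remarques sur un r\'esultat non publi\'e de B.~Maurey}, S\'eminaire d'Analyse Fonctionnelle 1980--1981, \'Ecole Polytechnique, Exp.~5.

\bibitem{ST} A.~Seb\H{o} and E.~Tannier, \emph{On metric generators of graphs}, Math. Oper. Res. \textbf{29} (2004), 383--393.

\bibitem{SSV} R.~Simanjuntak, P.~Siagian and T.~Vetr\'ik, \emph{The multiset dimension of graphs}, arXiv:1711.00225, 2017.

\bibitem{Slater} P.~J. Slater, \emph{Leaves of trees}, Congr. Numer. \textbf{14} (1975), 549--559.

\end{thebibliography}

\end{document}
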